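# The discrete regularization of linear-quadratic control problems without assumptions on the switching function: Hölder rates and arbitrarily slow convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Euler discretization with mesh size $h$, combined with an $L^2$-regularization with parameter $\alpha$, for convex linear-quadratic control problems with box constraints. Nothing is assumed about the switching function. Consider problems with constant data, positive semidefinite weights, no mixed term and a unique solution, and let $\alpha=h$. If the control is scalar and the state has dimension $n$, the state error and the squared $L^2$-error of the control are $\mathcal O(h^\vartheta)$ for every $\vartheta<1/(2n)$, and the bound $1/(2n)$ cannot be increased. With sufficiently many controls no rate holds: there are fixed matrices for which a suitable initial state makes the convergence slower than any prescribed rate. The positive result rests on an error estimate for smooth time-dependent data and any number of controls, under a condition of Legendre–Clebsch type on the data alone. This estimate covers chattering and singular arcs of every order. Its main ingredient is that, under the same condition, the optimal control belongs to $H^s$ for all $s<1/2$.

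**Keywords** Linear-quadratic optimal control · Singular arcs · Chattering · Regularization · Discretization

**Mathematics Subject Classification** 49J15 · 49M25 · 49N10 · 49N60

## 1 Introduction

The subject of this paper is the control problem

$$
\text{(OS)}\qquad \min f\quad\text{s.t.}\quad \dot x=A(t)x+B(t)u,\quad x(0)=a,\quad u(t)\in U\ \text{ a.e. on }[0,T],
$$

with

$$
\begin{aligned}
f&:=\tfrac12x(T)^\top Qx(T)+q^\top x(T)+\int_0^TF(t,x(t),u(t))\,dt,\\
F(t,x,u)&:=\tfrac12x^\top W(t)x+x^\top S(t)u+w(t)^\top x+r(t)^\top u .
\end{aligned}
$$

The state has $n$ components, the control has $m$ components, and $U=\prod_j[b_{l,j},b_{u,j}]$ with $b_l<b_u$. The functions $A,B,W,S,w,r$ are of class $C^\infty$, and $Q$ and $W(t)$ are symmetric. Since $u$ determines $x$, we write $f(u)$. We call (OS) a *standard problem* if all data are constant, $S=0$, and $Q$ and $W$ are positive semidefinite.

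Seydenschwanz [15] analyzed the method that adds $\frac\alpha2\|u\|_2^2$ to the cost and applies Euler's scheme. He assumed that the switching function has finitely many zeros and grows at least with power $k$ near them. He obtained $L^1$-errors of order $\mathcal O((h+\alpha)^{1/(k+1)})$, and the exponent $1/k$ for linear problems. The case $k=1$ goes back to [1], and the exponent $1/k$ also appears in [3, 10]. There are now higher-order schemes [14], metric regularity results [13] and extensions to nonlinear systems [2, 12]. These estimates concern bang–bang solutions that satisfy a growth condition.

Less is known for other solutions. Felgenhauer [9] proved first-order convergence for semilinear problems whose solution has a bang–singular–bang structure. Estimates for the regularization error in [7, 17] combine a measure condition on the switching function with a source condition. For chattering controls, [6] estimates the optimal values under a total variation penalty, given a rate for the accumulation of the switching times.

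All these hypotheses refer to the unknown solution, and those of [15] fail already for Fuller's problem [19]. We ask whether the method has a convergence order without them, and obtain three answers.

- Suppose that the data satisfy Assumption (AL) below with order $\nu$, and that $\alpha\ge c_\alpha h$, where $c_\alpha$ exceeds an explicit threshold. Then the errors of the state and the adjoint state, and the squared $L^2$-error of the control, are $\mathcal O(\alpha^\vartheta)$ for every $\vartheta<1/(2\nu)$ (Theorem 5.1). In general neither $1/(2\nu)$ nor the threshold can be improved.
- For every standard problem with a scalar control and a unique solution, the same estimate holds for $\alpha\ge c_\alpha h$, any $c_\alpha>0$ and every $\vartheta<1/(2n)$ (Theorem 5.2).
- For standard problems with several controls and a unique solution this is false. For $\alpha\ge c_\alpha h$, the control error can exceed $c/|\log h|$ with six controls and rational data (Theorem 6.3). With fifty controls it can decay arbitrarily slowly (Theorem 6.5).

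Some ideas have earlier sources. The length $\alpha^{1/(2\nu)}$ is the boundary layer width of unconstrained cheap control [11]. Our regularity proof uses Widman's hole-filling argument [18]; for qualitative regularity results on generic systems see [5]. The repeated loss of a square root in Theorem 6.3 resembles Sturm's example for linear matrix inequalities [16]. Arbitrarily slow convergence is classical for linear inverse problems [8], where the solution can be chosen freely in an infinite-dimensional space. In Theorem 6.5 only the initial state varies.

The rest of Sect. 1 contains assumptions and auxiliary results. Sect. 2 establishes the regularity of the optimal control, and Sect. 3 estimates the regularization error. Sects. 4 and 5 treat the discrete problems. Slow convergence is the subject of Sect. 6, and Sect. 7 gives two examples on sharpness.

We write $\|\cdot\|_p$ for the norm of $L^p(0,T)$, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(0,T)$, and $\|\cdot\|_J$ for the norm of $L^2(J)$. Further,

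$$
D:=\frac{d}{dt},\qquad (\mathcal Iv)(t):=\int_0^tv(s)\,ds,\qquad \|v\|_*:=\|\mathcal Iv\|_\infty .
$$

The set of measurable controls with values in $U$ is $\mathcal U$. The positive constants $c,C$ may change from line to line and never depend on $h$ or $\alpha$. The solution of a linear system with smooth coefficients depends Lipschitz continuously on the control, from $\|\cdot\|_*$ to $\|\cdot\|_\infty$. This follows by partial integration in the variation of constants formula.

For $v\in L^\infty$ let $\dot z=Az+Bv$, $z(0)=0$, and

$$
\Omega(v):=z(T)^\top Qz(T)+\int_0^T z^\top Wz+2z^\top Sv\,dt .
$$

As in [15] we assume throughout:

**(AC)** $\Omega(v)\ge0$ for all $v$.

Then (OS) has a solution $(x^0,u^0)$. Its adjoint state $\lambda^0$ solves

$$
-\dot\lambda=A^\top\lambda+Wx+Su+w,\qquad \lambda(T)=Qx(T)+q, \tag{1}
$$

with $(x,u)=(x^0,u^0)$. The switching function $\sigma^0:=B^\top\lambda^0+S^\top x^0+r$ is Lipschitz continuous, and $(\sigma,u)=(\sigma^0,u^0)$ satisfies the minimum principle

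$$
\sigma_j(t)\,(b-u_j(t))\ge0\quad\text{for all } b\in[b_{l,j},b_{u,j}],\ \text{all } j \text{ and a.e. }t. \tag{2}
$$

Moreover,

$$
f(u^0+v)-f(u^0)=\langle\sigma^0,v\rangle+\tfrac12\Omega(v). \tag{3}
$$

To formulate our condition on the data we set

$$
H:=\begin{pmatrix}A&0\\-W&-A^\top\end{pmatrix},\quad G:=\begin{pmatrix}B\\-S\end{pmatrix},\quad L_0:=(S^\top,\ B^\top),\quad L_{k+1}:=\dot L_k+L_kH .
$$

**(AL)** There are integers $\nu_1,\dots,\nu_m\ge1$ and a constant $\beta>0$ such that

(i) $(L_kG)_{ij}\equiv0$ for $0\le k\le\nu_i+\nu_j-2$,

(ii) $\Omega(v)\ge\beta\sum_j\|\mathcal I^{\nu_j}v_j\|_2^2$ for all $v$.

We call $\nu:=\max_j\nu_j$ the *order*.

*Remark 1* By (3), Assumption (AL) implies that $u^0$ is unique. For $m=1$, the number $\nu$ is the order of any singular arc. For $\nu=1$, part (i) is Goh's condition $B^\top S=S^\top B$, and part (ii) is a coercivity condition of the kind used for singular extremals (cf. [4]).

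*Example 1.1* Consider a standard problem, and let $B_j$ be the columns of $B$. Let $\nu_j$ be the least integer with $\Gamma_j:=W^{1/2}A^{\nu_j-1}B_j\ne0$. If these integers exist and the vectors $\Gamma_j$ are linearly independent, then (AL) holds with $\nu\le n$.

Indeed, $(L_kG)_{ij}$ is a sum of terms $\pm(A^eB_i)^\top WA^{e'}B_j$ with $e+e'=k-1$, which gives (i). For $X:=(\mathcal I^{\nu_j}v_j)_j$, the function $W^{1/2}z$ is the sum of $\sum_j\Gamma_jX_j$ and a Volterra integral of $X$ with bounded kernel. Gronwall's lemma gives $\|X\|_2\le C\|W^{1/2}z\|_2$, and hence (ii). Fuller's problem ($\ddot x_1=u$, cost $\int x_1^2$) is the case $m=1$, $\nu=2$.

**Lemma 1.2** *Assume (AL), and let $X_j:=(-1)^{\nu_j}\mathcal I^{\nu_j}u^0_j$. Then $\sigma^0_j\in C^{\nu_j}$, and $y_j:=D^{\nu_j}\sigma_j^0$ satisfies*

$$
y(t)=\varphi(t)+M(t)X(t)+\int_0^tV(t,s)X(s)\,ds \tag{4}
$$

*with smooth functions $\varphi$, $M$ and $V$. Moreover,*

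$$
\xi^\top M(t)\xi\ge\beta|\xi|^2\qquad\text{for all }\xi\in\mathbb R^m,\ t\in[0,T]. \tag{5}
$$

*Proof* Let $\Psi$ be the transition matrix of $H$ and $K(t,s):=L_0(t)\Psi(t,s)G(s)$. Then $\sigma^0$ is the sum of a smooth function and $\int_0^tK(t,s)u^0(s)\,ds$. We have $\partial_t^kK=L_k\Psi G$. By (i) and Taylor's formula, $K_{ij}$ is a smooth multiple of $(t-s)^{\nu_i+\nu_j-1}$.

Insert $u_j^0=(-D)^{\nu_j}X_j$, integrate by parts $\nu_j$ times, and differentiate $\nu_i$ times. Only the last differentiation produces a boundary term. This proves (4) with $M_{ij}(t)=(\partial_t^{\nu_i-1}\partial_s^{\nu_j}K_{ij})(t,t)$.

Now take $X=\chi\xi$ with $\chi\in C_c^\infty(0,T)$, and $v_j=(-D)^{\nu_j}X_j$. Let $\zeta$ be the variation of $(x,\lambda)$ caused by $v$, so that $\Omega(v)=\langle L_0\zeta,v\rangle$. The vector $\zeta(0)$ is an integral of $v$ against a smooth function, so $|\zeta(0)|\le C\|X\|_1$. The computation above therefore gives $\Omega(v)=\langle MX,X\rangle+\mathcal O(\|X\|_1^2)$. If the support of $\chi$ shrinks to a point, then $\|X\|_1/\|X\|_2\to0$, and (ii) yields (5). □

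## 2 Regularity of the optimal control

We show that $X$ is approximated very accurately by piecewise polynomials with few pieces. For an interval $J$ let $e_d(J):=\min_p\|X-p\|_J$, where $p$ runs through the vector polynomials of degree at most $d$. We begin with a constant matrix $M$.

**Lemma 2.1** *Let $J$ be a compact interval with $|J|\le1$, and let $d\ge\nu$ and $0<\varepsilon\le\frac12$. Let $M$ be a constant matrix with (5) and $\|M\|\le c_0$. Suppose that a measurable $u:J\to U$ and functions $\sigma_j\in C^{\nu_j}(J)$ satisfy (2). Let $(-D)^{\nu_j}X_j=u_j$ and $y_j=D^{\nu_j}\sigma_j$, and assume that*

$$
\|y\|_J\le c_0,\qquad\|y-MX-p\|_J\le\varepsilon \tag{6}
$$

*for a polynomial $p$ of degree at most $d$. Then $J$ can be divided into at most $C|\log\varepsilon|^{2m}$ intervals on which $e_d\le C\varepsilon$. The constant $C$ depends only on $m,\nu,d,\beta,c_0$ and $U$.*

*Proof* We use induction on $m$, the case $m=0$ being trivial. Call an interval *good* if it can be divided into at most $C|\log\varepsilon|^{2m-2}$ intervals with $e_d\le C\varepsilon$. Two kinds of intervals are good.

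(a) Intervals of length at most $\varepsilon$ are good, by Taylor's formula and the boundedness of $u$.

(b) Intervals in whose interior some $\sigma_j$ has fewer than $\nu_j$ zeros are good. Between these zeros $u_j$ is constant, so $X_j$ is a polynomial. We absorb its contribution to (6) into $p$, delete row and column $j$ of $M$, and apply the induction hypothesis.

It suffices to divide $J$ into $C|\log\varepsilon|^2$ good intervals.

*Step 1.* Put $Y:=X+M^{-1}p$. Then $\|y-MY\|_J\le\varepsilon$ and $\|Y\|_J\le C$. Also $(-D)^{\nu_j}Y_j=u_j-g_j$ with polynomials $g_j$ of degree at most $d$. With $\gamma_j:=\operatorname{dist}(g_j,[b_{l,j},b_{u,j}])$, the minimum principle gives

$$
\sigma_j(u_j-g_j)\le|\sigma_j|\,\gamma_j . \tag{7}
$$

Let $Z_0$ consist of the endpoints of $J$ and the real parts of the complex roots of all nonzero polynomials $g_j-b_{l,j}$ and $g_j-b_{u,j}$. On a component of $J\setminus Z_0$, either $\gamma_j\equiv0$, or $\gamma_j=|g_j-b|>0$ for one of the two bounds $b$. In the second case $D^{\nu_j}Y_j$ has a fixed sign and modulus at least $\gamma_j$. By Rolle's theorem, each $D^kY_j$ with $k<\nu_j$ then has at most $\nu_j$ zeros on the component. Adding all these zeros to $Z_0$, we obtain a set $Z$ with at most $C$ elements. With $\rho(t):=\operatorname{dist}(t,Z)$ we claim that

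$$
\rho(t)^{\nu_j}\gamma_j(t)\le C|Y_j(t)|\qquad\text{for }t\in J. \tag{8}
$$

We may assume $\rho(t)\gamma_j(t)>0$. For $|s-t|\le\rho(t)/2$, factoring $g_j-b$ shows that $\gamma_j(s)\ge2^{-d}\gamma_j(t)$. If a function $\psi$ has no zero on $[s-\tau,s+\tau]$, and $\dot\psi$ has a fixed sign and modulus at least $\gamma$ there, then $|\psi(s)|\ge\gamma\tau$. We apply this successively to $D^{\nu_j-1}Y_j,\dots,Y_j$ with $\tau=\rho(t)/(2\nu_j)$ and obtain (8).

Let $\kappa\in(0,1)$ be a constant, to be fixed in Step 3. Grading geometrically towards $Z$, we divide $J$ into $\mathcal O(|\log\varepsilon|)$ intervals $J'$, each of which satisfies $|J'|\le\varepsilon$ or $|J'|\le\kappa\min_{J'}\rho$. By (a), it remains to divide each interval $J'$ of the second kind into $C|\log\varepsilon|$ good intervals.

*Step 2.* Call a closed interval $I\subset J'$ *full* if every $\sigma_j$ has at least $\nu_j$ zeros in $I$. Rolle's theorem and Poincaré's inequality give, for full $I$,

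$$
\|D^k\sigma_j\|_I\le|I|^{\nu_j-k}\|y_j\|_I,\qquad 0\le k\le\nu_j . \tag{9}
$$

Start at $t=\min J'$. If $[t,\max J']$ is not full, it is good by (b), and we stop. Otherwise let $t'$ be the infimum of all $s$ for which $[t,s]$ is full, and put $t'':=\min\{t'+\varepsilon,\max J'\}$. Then $[t,t'']$ is full, while $[t,t']$ and $[t',t'']$ are good. If $t''<\max J'$, we continue from $t''$.

Thus $J'$ consists of consecutive full intervals $I_1,\dots,I_P$, each a union of two good intervals, and at most one further good interval.

*Step 3.* Let $K_i:=I_i\cup\dots\cup I_{P+1-i}$ and $E_i:=\|Y\|_{K_i}^2$. For $2i<P$ choose a smooth $\chi$ with compact support in the interior of $K_i$, with $0\le\chi\le1$ and $\chi=1$ on $K_{i+1}$. We can arrange that $|D^k\chi|\le C|I|^{-k}$ for $k\le\nu$ on each of the two outer intervals $I=I_i$ and $I=I_{P+1-i}$. By (7), (8), and (9) on $K_i$,

$$
\sum_j\int D^{\nu_j}(\chi\sigma_j)\,Y_j\,dt=\sum_j\int\chi\sigma_j(u_j-g_j)\,dt\le C\kappa\|y\|_{K_i}\|Y\|_{K_i}.
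$$

By Leibniz' rule and (9) on the two outer intervals, the left-hand side is at least

$$
\int\chi\,y^\top Y\,dt-C\|y\|_{K_i\setminus K_{i+1}}\|Y\|_{K_i\setminus K_{i+1}} .
$$

Since $\|y-MY\|_J\le\varepsilon$, it follows that

$$
\beta E_{i+1}\le C_1(E_i-E_{i+1})+C_1\kappa E_i+C_1\varepsilon\sqrt{E_i}
$$

with $C_1$ independent of $\kappa$. We fix $\kappa\le\beta/(4C_1)$. Young's inequality gives

$$
E_{i+1}\le\frac{C_1+\beta/2}{C_1+\beta}\,E_i+C\varepsilon^2 .
$$

As $E_1\le C$, there is an index $i_0\le C|\log\varepsilon|$ such that $P<2i_0$ or $E_{i_0}\le C\varepsilon^2$. In the first case we are done. In the second case $e_d(K_{i_0})\le\|Y\|_{K_{i_0}}\le C\varepsilon$, and fewer than $2i_0$ of the intervals $I_i$ lie outside $K_{i_0}$. □

**Theorem 2.2** *Assume (AL), and extend $u^0$ by zero to $\mathbb R$. For every $s\in(0,\frac12)$ there is a constant $C$ such that*

$$
\|u^0(\cdot+\tau)-u^0\|_{\mathbb R}\le C\tau^s\qquad\text{for all }\tau>0 . \tag{10}
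$$

*In particular, $u^0\in H^s(0,T)$ for every $s<\frac12$.*

*Proof* Fix an integer $K>2(\nu+1)$. We first show that, for small $\delta>0$, the interval $[0,T]$ can be divided into at most $C\delta^{-2}$ intervals with $e_{\bar d}\le C\delta^K$, where $\bar d:=\nu+K^2$.

Let $J$ be an interval with left endpoint $t_0$, with $|J|\le\delta$ and $e_d(J)\le C\delta^i$ for some $i<K$. Let $p$ be the best approximation of $X$ on $J$, so that $\|p\|_J\le C$. By (4),

$$
y-M(t_0)X=\Big[\varphi+\int_0^{t_0}V(\cdot,t')X(t')\,dt'\Big]+(M-M(t_0))p+\int_{t_0}^{\,\cdot}V(\cdot,t')p(t')\,dt'
$$

up to a remainder of norm at most $C\delta\|X-p\|_J$ in $L^2(J)$. The derivatives of the bracket are bounded uniformly in $t_0$. Replace the bracket, $M$ and $V$ by their Taylor polynomials of degree $K-1$. This causes an error of at most $C\delta^K$ and leaves a polynomial of degree at most $d+K$.

Lemma 2.1 now applies with $M(t_0)$ and $\varepsilon=C\delta^{i+1}$. It divides $J$ into $C|\log\delta|^{2m}$ intervals with $e_{d+K}\le C\delta^{i+1}$. We start from $\mathcal O(\delta^{-1})$ intervals with $d=\nu$ and $i=0$, and repeat this step $K$ times. The number of intervals is then at most $C\delta^{-1}|\log\delta|^{2mK}\le C\delta^{-2}$, as claimed.

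Choose $\eta\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,\bar d$. Put

$$
u_\tau(t):=\int\eta(t')\,u^0(t+\tau t')\,dt',\qquad w_\tau:=u_\tau-u_{2\tau}.
$$

The kernel of $w_\tau$ annihilates polynomials of degree $\bar d$. If $[t,t+2\tau]$ lies in one of the intervals above, partial integration therefore gives

$$
|w_\tau(t)|+\tau|\dot w_\tau(t)|\le C\tau^{-\nu-1/2}\delta^K .
$$

The left-hand side is always bounded. The remaining points $t$ at which it is nonzero have measure at most $C\tau\delta^{-2}$. With $\delta=\tau^{(\nu+1)/K}$ we obtain, for $\tau$ below some $\tau_0>0$,

$$
\|w_\tau\|_{\mathbb R}+\tau\|\dot w_\tau\|_{\mathbb R}\le C\tau^{s},\qquad s:=\tfrac12-\tfrac{\nu+1}{K}.
$$

Let $\tau_i:=2^{-i}\tau_0$. Then $u^0=u_{\tau_0}+\sum_{i\ge1}w_{\tau_i}$ in $L^2(\mathbb R)$. For $\tau\le1$, the left-hand side of (10) is at most

$$
C\tau+C\sum_i\tau_i^s\min\{1,\tau/\tau_i\}\le C\tau^s .
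$$

For $\tau>1$ the estimate is trivial. Since $K$ can be arbitrarily large, the theorem follows. □

## 3 Regularization

For $0<\alpha\le1$ we define

$$
\ell:=\alpha^{1/(2\nu)},\qquad\mathcal N(v):=\|v\|_2+\ell^{-\nu}\|\mathcal I^\nu v\|_2 .
$$

Under (AL), it follows from (2) and (3) that

$$
f(u^0+v)-f(u^0)+\alpha\|v\|_2^2\ge c\,\alpha\,\mathcal N(v)^2\qquad\text{if }u^0+v\in\mathcal U. \tag{11}
$$

**Lemma 3.1** *Let $\phi\in L^2(0,T)$ be extended by zero. Then*

$$
|\langle\phi,v\rangle|\le C\,\mathcal N(v)\sup_{0\le\tau\le\ell}\|\phi(\cdot+\tau)-\phi\|_2 . \tag{12}
$$

*In particular,*

$$
\|v\|_*\le C\ell^{1/2}\mathcal N(v). \tag{13}
$$

*Proof* Let $\omega$ be the supremum in (12). Take $\eta\in C_c^\infty(0,1)$ with integral one, and put $\phi_\ell(t):=\int\eta(t')\phi(t+\ell t')\,dt'$. Then $\|\phi-\phi_\ell\|_2\le C\omega$. Since $D^\nu\eta$ has mean zero, we also have $\|D^\nu\phi_\ell\|_2\le C\ell^{-\nu}\omega$. The function $\phi_\ell$ vanishes for $t\ge T$, so

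$$
\langle\phi,v\rangle=\langle\phi-\phi_\ell,v\rangle+(-1)^\nu\langle D^\nu\phi_\ell,\mathcal I^\nu v\rangle .
$$

This proves (12). Applying it to indicator functions of intervals $[0,t]$ gives (13). □

**Theorem 3.2** *Assume (AL), and let $u^\alpha$ minimize $f+\frac\alpha2\|\cdot\|_2^2$ on $\mathcal U$, with state $x^\alpha$ and adjoint state $\lambda^\alpha$. For every $\vartheta\in(0,\frac1{2\nu})$ there is a constant $C$ such that, for $0<\alpha\le1$,*

$$
\|u^\alpha-u^0\|_2^2+\|x^\alpha-x^0\|_\infty+\|\lambda^\alpha-\lambda^0\|_\infty\le C\alpha^\vartheta .
$$

*Proof* Let $v:=u^\alpha-u^0$ and $s:=\nu\vartheta$. Optimality gives $f(u^\alpha)-f(u^0)+\frac\alpha2\|v\|_2^2\le-\alpha\langle u^0,v\rangle$. By (10)–(12) we obtain $\mathcal N(v)\le C\ell^s$. With (13) it follows that $\|v\|_2^2+\|v\|_*\le C\ell^{2s}=C\alpha^\vartheta$. □

## 4 The regularization–discretization approach

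Let $h:=T/N$ and $t_i:=ih$. Let $\mathcal U_N\subset\mathcal U$ consist of the controls with a constant value $u_i$ on each cell $[t_i,t_{i+1})$. The discrete problem of [15] is

$$
\begin{aligned}
\text{(OS)}_N^\alpha\qquad&\min_{u\in\mathcal U_N}\ f_N^\alpha(u):=\tfrac12x_{h,N}^\top Qx_{h,N}+q^\top x_{h,N}+h\sum_{i=0}^{N-1}F(t_i,x_{h,i},u_i)+\tfrac\alpha2\|u\|_2^2\\
&\text{s.t.}\quad x_{h,i+1}=x_{h,i}+h\,[A(t_i)x_{h,i}+B(t_i)u_i],\qquad x_{h,0}=a .
\end{aligned}
$$

The discrete adjoint state is given by $\lambda_{h,N}=Qx_{h,N}+q$ and

$$
\lambda_{h,i}=\lambda_{h,i+1}+h\,[A(t_i)^\top\lambda_{h,i+1}+W(t_i)x_{h,i}+S(t_i)u_i+w(t_i)].
$$

Both $x_h$ and $\lambda_h$ are interpolated linearly. By $(x_h^\alpha,u_h^\alpha,\lambda_h^\alpha)$ we denote any global solution together with its adjoint state. For $\alpha>0$ it satisfies (see [15, (23)])

$$
u^\alpha_{h,i}=\operatorname{Pr}_U\Big[-\tfrac1\alpha\big(B(t_i)^\top\lambda^\alpha_{h,i+1}+S(t_i)^\top x^\alpha_{h,i}+r(t_i)\big)\Big]. \tag{14}
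$$

For $u\in\mathcal U_N$, the exact state $x$ and the solution $\lambda$ of (1) are smooth on each cell, with uniformly bounded derivatives. Hence $\|x_h-x\|_\infty+\|\lambda_h-\lambda\|_\infty\le Ch$, and consequently

$$
\|x_h^\alpha-x^0\|_\infty+\|\lambda_h^\alpha-\lambda^0\|_\infty\le C(\|u_h^\alpha-u^0\|_*+h). \tag{15}
$$

When $\alpha$ is proportional to $h$, the discretization error in the cost is as large as the regularization term. We therefore need its leading part. Let

$$
R(t):=\tfrac12\big(B(t)^\top S(t)+S(t)^\top B(t)\big).
$$

**Lemma 4.1** *There is a functional $f_1$ on $\mathcal U$ with $|f_1(u)-f_1(\tilde u)|\le C\|u-\tilde u\|_*$ such that, uniformly for $u\in\mathcal U_N$,*

$$
f_N^0(u)=f(u)-\tfrac h2\langle Ru,u\rangle+hf_1(u)+\mathcal O(h^2).
$$

*Proof* Define $\xi$ by $\xi(0)=0$ and $\dot\xi=A\xi-\frac12[(\dot A+A^2)x+(\dot B+AB)u]$. For $u\in\mathcal U_N$ the bracket equals $\ddot x$ inside each cell. Thus $x(t_i)+h\xi(t_i)$ satisfies the Euler recursion with residual $\mathcal O(h^3)$, and $x_{h,i}=x(t_i)+h\xi(t_i)+\mathcal O(h^2)$.

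For a function $\psi$ that is smooth on a cell, we have $h\psi(t_i)=\int_{t_i}^{t_{i+1}}(\psi-\frac h2\dot\psi)\,dt+\mathcal O(h^3)$. This gives the expansion with

$$
f_1(u):=(Qx(T)+q)^\top\xi(T)+\int_0^T(Wx+Su+w)^\top\big(\xi-\tfrac12Ax\big)-\tfrac12\partial_tF(t,x,u)\,dt .
$$

The integrand is smooth in $(t,x,\xi)$ and affine in $u$. The pair $(x,\xi)$ is uniformly Lipschitz in $t$ and depends Lipschitz continuously on $u$ with respect to $\|\cdot\|_*$. One partial integration in the term linear in $u$ gives the Lipschitz estimate for $f_1$. □

Let $\bar u^0\in\mathcal U_N$ consist of the cell means of $u^0$.

**Lemma 4.2** *For every $\alpha\ge0$, the difference $v:=u_h^\alpha-u^0$ satisfies*

$$
f(u_h^\alpha)-f(u^0)+\big\langle(\alpha I-hR)(u^0+\tfrac12v),v\big\rangle\le Ch\big(\|v\|_*+\|\bar u^0-u^0\|_1+h\big). \tag{16}
$$

*Proof* The function $\bar u^0-u^0$ has mean zero on each cell, so $\|\bar u^0-u^0\|_*\le Ch$. Since $\sigma^0$ is Lipschitz continuous, (3) gives

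$$
f(\bar u^0)-f(u^0)\le Ch(\|\bar u^0-u^0\|_1+h).
$$

Furthermore, $\|\bar u^0\|_2\le\|u^0\|_2$ and $|\langle R\bar u^0,\bar u^0\rangle-\langle Ru^0,u^0\rangle|\le C\|\bar u^0-u^0\|_1$. We insert these estimates and Lemma 4.1 into $f_N^\alpha(u_h^\alpha)\le f_N^\alpha(\bar u^0)$ and obtain (16). □

## 5 Hölder-type error estimates

Let $c_*$ be the smallest nonnegative number such that $c_*I-R(t)$ is positive semidefinite for all $t$. If $S=0$, then $c_*=0$.

**Theorem 5.1** *Assume (AL) with order $\nu$, and let $c_\alpha>c_*$ and $0<\vartheta<1/(2\nu)$. There is a constant $C$ such that, for $c_\alpha h\le\alpha\le1$, every solution of $\mathrm{(OS)}_N^\alpha$ satisfies*

$$
\|u_h^\alpha-u^0\|_2^2+\|x_h^\alpha-x^0\|_\infty+\|\lambda_h^\alpha-\lambda^0\|_\infty\le C\alpha^\vartheta . \tag{17}
$$

*If $u^0$ is bang–bang, with finitely or infinitely many switches, then also $\|u_h^\alpha-u^0\|_1\le C\alpha^\vartheta$.*

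*Proof* Let $v:=u_h^\alpha-u^0$, $s:=\nu\vartheta$ and $P:=I-(h/\alpha)R$. The eigenvalues of $P$ are at least $1-c_*/c_\alpha>0$, and $P$ is bounded and Lipschitz continuous uniformly in $h$ and $\alpha$. By Theorem 2.2, the function $Pu^0$ satisfies (10), and $\|\bar u^0-u^0\|_1\le Ch^s$.

Divide (16) by $\alpha$ and use (11)–(13). Since $h\le C\alpha\le C\ell^2$, we obtain

$$
c\,\mathcal N(v)^2\le|\langle Pu^0,v\rangle|+C(\|v\|_*+h^s)\le C\ell^s\mathcal N(v)+C\ell^{2s}.
$$

Therefore

$$
\mathcal N(v)\le C\ell^s,\qquad\|v\|_*\le C\ell^{s+1/2}. \tag{18}
$$

As $\ell^{2s}=\alpha^\vartheta$, estimate (17) follows from (15).

If $u^0$ is bang–bang, then $|v_j|=\phi_jv_j$ with $\phi_j:=(b_{l,j}+b_{u,j}-2u_j^0)/(b_{u,j}-b_{l,j})$ on $[0,T]$. This function also satisfies (10). Hence (12) and (18) give $\|v\|_1\le C\ell^{2s}$. □

*Remark 2* For bang–bang solutions and $k>2\nu$, the exponent of Theorem 5.1 can be chosen larger than $1/k$. Under (AL), degenerate zeros of the switching function therefore cannot make the order arbitrarily small.

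For scalar standard problems we can dispense with (AL).

**Theorem 5.2** *Let (OS) be a standard problem with $m=1$ that has a unique solution. Let $c_\alpha>0$ and $0<\vartheta<1/(2n)$. Then (17) holds for $c_\alpha h\le\alpha\le1$.*

*Proof* If $WA^kB\ne0$ for some $k$, then Example 1.1 and Theorem 5.1 apply. Otherwise $We^{tA}B\equiv0$, and $\Omega(v)=|\Lambda v|^2$ with $\Lambda v:=Q^{1/2}z(T)$. We show that in this case

$$
f(u^0+v)-f(u^0)\ge c\|v\|_1^{2n}\qquad\text{if }u^0+v\in\mathcal U. \tag{19}
$$

Suppose that $\psi\not\equiv0$ solves a homogeneous linear differential equation of order $k+1$ with constant coefficients. Its zeros have multiplicity at most $k$, so $|\psi|\ge c\delta^k$ outside a set of measure $\delta$. If $\psi v\ge0$ a.e., we take for $\delta$ a small multiple of $\|v\|_1$ and obtain $\langle\psi,v\rangle\ge c\|v\|_1^{k+1}$ (cf. [15, Lemma 1.3]).

By (1),

$$
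\sigma^0(t)=B^\top e^{(T-t)A^\top}\lambda^0(T)+\int_0^{T-t}B^\top e^{\tau A^\top}w\,d\tau+r ,
$$

so $\sigma^0$ solves such an equation of order $n+1\le2n$. If $\sigma^0\not\equiv0$, then (19) follows from (2) and (3).

Let $\sigma^0\equiv0$, so that $f(u^0+v)-f(u^0)=\frac12|\Lambda v|^2$. Suppose that $\Lambda u^0$ lies in the relative interior of $\Lambda\mathcal U$. Then it is the image of a proper convex combination of an admissible control and the midpoint of $U$. This combination is optimal, and so are its small perturbations in $\ker\Lambda$, contrary to uniqueness.

Hence there is a vector $e\ne0$ in the range of $\Lambda$ with $e^\top\Lambda v\ge0$ whenever $u^0+v\in\mathcal U$. We have $e^\top\Lambda v=\langle\psi,v\rangle$, where $\psi\not\equiv0$ solves an equation of order $n$. Since $v$ can be localized, $\psi v\ge0$ a.e. Thus $|\Lambda v|\ge c\|v\|_1^n$, which proves (19).

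Lemma 4.2 gives $f(u_h^\alpha)-f(u^0)\le C\alpha$. By (19), $\|u_h^\alpha-u^0\|_1\le C\alpha^{1/(2n)}$. Together with (15) and the boundedness of $U$, this implies (17). □

## 6 Slow convergence for several controls

Our examples come from constrained systems on $[0,1]$ of the form

$$
\text{(V)}\qquad\dot\xi=A_0\xi+B_0p,\quad\xi(0)=\xi_0,\quad p(t)\in[0,1]^{m_0},\quad g(p):=E_0\xi+F_0p\ge0 .
$$

The matrices are constant and rational, and $g(p)$ has $l$ components. Constant terms are represented by one state component that equals one. We assume that (V) has exactly one feasible control $p^0$, and that its components take only the values $0$ and $1$. The effect of relaxing the constraints is measured by

$$
\Delta(\varepsilon):=\sup\big\{\|p-p^0\|_1:\ p(t)\in[0,1]^{m_0},\ g(p)\ge-\varepsilon\ \text{componentwise a.e.}\big\}.
$$

**Lemma 6.1** *There is a standard problem with $m_0+l$ controls, $\dim\xi+l$ states, initial state $(\xi_0,0)$ and a unique solution $u^0$ such that, for all $\alpha>0$,*

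$$
\Delta(h)\le4\langle u^0,u^0-u_h^\alpha\rangle+Ch^2/\alpha\le C\big(\|u_h^\alpha-u^0\|_1+h^2/\alpha\big). \tag{20}
$$

*Its other data are rational and depend only on the matrices of (V) and on a bound for $|\xi_0|$.*

*Proof* Choose an integer $c_1$ such that $|g(p)|\le c_1$ and $\|g(p)-g(p^0)\|_1\le c_1\|p-p^0\|_1$ for all $p$ with values in $[0,1]^{m_0}$. We take the control $u:=(2p-\mathbf 1,s)\in[-1,1]^{m_0}\times[0,1]^l$, the state $(\xi,\zeta)$ with

$$
\dot\zeta=g(p)-2c_1s,\qquad\zeta(0)=0,
$$

and the cost $f:=\frac12\|\zeta\|_2^2$. The cost vanishes exactly for $p=p^0$ and $s=s^0:=g(p^0)/(2c_1)$. This is the unique solution $u^0$.

Let $g(p)\ge-h$. Put $\tilde p:=\frac12(p+p^0)$ and $\tilde s:=\max\{g(\tilde p),0\}/(2c_1)$, and let $\tilde u$ be the corresponding control. With $d:=|p_j-p_j^0|\le1$ we have

$$
(2p_j^0-1)^2-(2\tilde p_j-1)^2=1-(1-d)^2\ge d .
$$

Also $|\tilde s+s^0|\le1$ and $\|\tilde s-s^0\|_1\le\frac14\|p-p^0\|_1$. Hence

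$$
\|u^0\|_2^2-\|\tilde u\|_2^2\ge\tfrac12\|p-p^0\|_1 .
$$

The component $\zeta$ of the state of $\tilde u$ is $\mathcal O(h)$. The same holds for the Euler state of the cell means of $\tilde u$. Comparing $u_h^\alpha$ with these cell means gives

$$
\|u_h^\alpha\|_2^2\le\|\tilde u\|_2^2+Ch^2/\alpha. \tag{21}
$$

Since $\|u^0\|_2^2-\|u_h^\alpha\|_2^2\le2\langle u^0,u^0-u_h^\alpha\rangle$, we obtain (20). □

The basic system is a *clock*, whose only feasible control switches infinitely often. Let either $\kappa=2$ and $\theta=1$, or $\kappa=3$ and $\theta\in[1,2]$. With indices modulo $3$, consider $p=(p_0,p_1,p_2)\in[0,1]^3$ and

$$
\ddot\xi_j=\kappa^3-1+p_j-(\kappa^3-2)p_{j+1}-(\kappa^3+\kappa^2+\kappa-1)p_{j+2},\qquad\xi_j\ge0 . \tag{22}
$$

For $i\in\mathbb Z$ define the *phases* $P_i:=[1-\theta\kappa^{-i},\,1-\theta\kappa^{-i-1}]$, and let $p^0$ be the unit vector $e_{i\bmod3}$ on $P_i$. Note that $0\in P_0$.

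**Lemma 6.2** *There is an initial state, bounded uniformly in $\theta$, for which $p^0$ is the only feasible control of (22) on $[0,1]$.*

*Proof* Let $i\equiv j$. The phases $P_{i+1},P_{i+2},P_{i+3}$ have lengths $\kappa^2\tau,\kappa\tau,\tau$ for some $\tau>0$. Under $p^0$, the acceleration $\ddot\xi_j$ on these phases is $1$, $-\kappa^2-\kappa$ and $\kappa^3$. Starting from rest at zero, $(\xi_j,\dot\xi_j)$ takes the values

$$
\big(\tfrac12\kappa^4\tau^2,\ \kappa^2\tau\big),\qquad\big(\tfrac12\kappa^3\tau^2,\ -\kappa^3\tau\big),\qquad(0,0) \tag{23}
$$

at their right endpoints. It stays nonnegative, being concave on the middle phase. So $p^0$ has a nonnegative trajectory $\xi^0$ with $\xi_j^0(\max P_i)=0$ for all $i\equiv j$. We take $(\xi^0(0),\dot\xi^0(0))$ as the initial state.

Let $p$ be feasible and equal to $p^0$ on the part of $[0,1]$ before $P_i$, where $i\ge0$, and let $j\equiv i$. On $P_i$ we have $\ddot\xi_j\le\kappa^3=\ddot\xi_j^0$, with equality only for $p=e_j$. Since $\xi_j(\max P_i)\ge0=\xi_j^0(\max P_i)$, equality holds a.e. Induction on $i$ completes the proof. □

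**Theorem 6.3** *There is a standard problem with rational data, $m=6$, $n=10$ and a unique solution, and a constant $c>0$, with the following property. For every $c_\alpha>0$, all sufficiently small $h$ and all $\alpha\ge c_\alpha h$,*

$$
\|u_h^\alpha-u^0\|_1\ge c/|\log h| .
$$

*Proof* Take the clock with $\kappa=2$. By Lemma 6.1 it suffices to show that $\Delta(\varepsilon)\ge c/|\log\varepsilon|$ for $\varepsilon\le1/26$.

The phase $P_i$ has length $\tau_i=2^{-i-1}$ and right endpoint $b_i=1-\tau_i$. For $i\ge-1$ put

$$
\delta_i:=\tau_i\,\varepsilon^{2^{-i}},\qquad\pi_i(t):=\int_{b_i-\delta_i}^{b_i}(t-t')_+\,dt' .
$$

Then $\delta_{i-1}\tau_i=2\delta_i^2$ and $\delta_{i+1}\ge\delta_i/2$. Let $p:=0$ on the intervals $[b_i-\delta_i,b_i]$ with $i\ge0$, and $p:=p^0$ elsewhere. On such an interval $\ddot\xi_j-\ddot\xi_j^0$ equals $-1$, $6$ or $13$ for $i\equiv j$, $j+1$ or $j-1$, respectively. Therefore

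$$
\xi_j\ge\xi_j^0+\sum_{i\ge0,\ i\equiv j}\Pi_i-13\pi_{-1},\qquad\Pi_i:=13\pi_{i-1}-\pi_i+6\pi_{i+1},
$$

and $13\pi_{-1}\le26\varepsilon^2\le\varepsilon$ on $[0,1]$.

Before $P_i$ we have $\pi_i=0$. On $P_i$, convexity gives

$$
\pi_i(t)\le\frac{\delta_i^2}{2\tau_i}(t-b_{i-1})\le\delta_{i-1}(t-b_{i-1})\le\pi_{i-1}(t).
$$

Thus $\Pi_i\ge0$ up to $b_i$. For $t=b_i+s$ with $s\ge0$ we have $\pi_i=\frac12\delta_i^2+\delta_is$ and $\pi_{i-1}\ge2\delta_i^2$, so

$$
\Pi_i\ge25\delta_i^2-\delta_is+3\delta_i\big(s-\tfrac12\tau_i\big)_+ .
$$

This is nonnegative for $s\ge\frac34\tau_i$, that is, after $P_{i+2}$. On $P_{i+1}\cup P_{i+2}$ it is at least $-s^2/100$. On the other hand, $\xi_j^0=s^2/2$ on $P_{i+1}$, and $\xi_j^0\ge\tau_i^2/16$ on $P_{i+2}$ by (23). So $\Pi_i\ge-\xi_j^0$ on $P_{i+1}\cup P_{i+2}$. These sets are disjoint for different $i\equiv j$, and we conclude that $\xi_j\ge-\varepsilon$.

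Hence $\Delta(\varepsilon)\ge\delta_i$ for every $i\ge0$. Choosing $i$ with $|\log\varepsilon|\le2^i<2|\log\varepsilon|$ gives $\Delta(\varepsilon)\ge1/(4e|\log\varepsilon|)$. □

To go beyond the logarithm we couple two clocks. The first has $\kappa=2$, controls $p_j$, and phases $P_i$ of length $\tau_i$. The second has $\kappa=3$, parameter $\theta$ and controls $p_j'$. We add four controls $\phi^\pm,\psi^\pm\in[0,1]$, two scalar states

$$
\dot z=\phi^+-\phi^-,\qquad\dot y=\psi^+-\psi^-,\qquad z(0)=y(0)=0,
$$

and the nine linear inequalities

$$
\begin{gathered}
z\ge0,\qquad\phi^+\le p_0,\qquad\phi^-\le p_2,\qquad\psi^+\le p_0',\qquad\psi^-\le1-p_0',\\
|y|\le p_1,\qquad|\psi^++\psi^--z|\le1-p_1 .
\end{gathered} \tag{24}
$$

The resulting system $(\mathrm V_\theta)$ has $10$ controls, $15$ states including the constant one, and $15$ inequalities. Only its initial state depends on $\theta$.

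**Lemma 6.4** *For irrational $\theta\in[1,2]$, the system $(\mathrm V_\theta)$ has exactly one feasible control, and this control takes only the values $0$ and $1$. Moreover, there are a dense set $\Theta\subset(1,2)$ and a function $d:\Theta\to(0,\infty)$, both independent of $\theta$, such that*

$$
\Delta(\varepsilon)\ge d(\theta^*)\qquad\text{whenever }\theta^*\in\Theta\text{ and }|\theta-\theta^*|\le\varepsilon .
$$

*Proof* Lemma 6.2 determines $p$ and $p'$, and the choice $\phi^\pm=\psi^\pm=0$ is feasible. For $i\equiv1$, $i\ge1$, let

$$
\mu_i(\theta):=\int_{P_i}(2p_0'-1)\,dt .
$$

The phase $P_i$ contains at most one switching point $1-\theta3^{-k}$ of the second clock. So $\mu_i(\theta)$ can vanish only if such a point is the midpoint $1-3\cdot2^{-i-2}$ of $P_i$. This is impossible for irrational $\theta$.

Consider any feasible control. On $P_i$ the constraints (24) force $z$ to be a constant $z_i$, and $\dot y=z_i(2p_0'-1)$. On both adjacent phases $y=0$. Hence $z_i\mu_i(\theta)=0$, and so $z_i=0$. The nonnegative function $z$ is nondecreasing on $P_{i-1}$ and nonincreasing on $P_{i+1}$. It follows that $z\equiv0$, and then $y\equiv0$. Since (24) implies $\phi^+\phi^-=\psi^+\psi^-=0$, all four controls vanish.

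Let $\Theta$ consist of the numbers $\theta^*=3^{k+1}2^{-i-2}\in(1,2)$ with $k\equiv0$, $i\equiv1$ and $k,i\ge0$. It is dense because $\log27/\log8$ is irrational. For such $k$, the function $2p_0'-1$ changes sign at $1-\theta3^{-k}$. This point is within $|\theta-\theta^*|$ of the midpoint of $P_i$, so $|\mu_i(\theta)|\le2|\theta-\theta^*|$.

Put $\phi^+=\frac14$ on $P_{i-1}$ and $\phi^-=1$ on $P_{i+1}$. On $P_i$ put $\psi^+=\tau_{i+1}p_0'$ and $\psi^-=\tau_{i+1}(1-p_0')$. Let these four controls vanish otherwise. Then $z=\tau_{i+1}$ on $P_i$, and $z$ returns to zero at the end of $P_{i+1}$. The only constraint that can be violated is $|y|\le p_1$, by at most $\tau_{i+1}|\mu_i(\theta)|\le|\theta-\theta^*|$. Thus we may take $d(\theta^*):=\tau_{i+1}$. □

**Theorem 6.5** *There are rational data for a standard problem with $m=50$ and $n=60$, fixed except for the initial state, with the following property. For every nondecreasing $\omega:(0,1]\to(0,\infty)$ with $\omega(0+)=0$ there is an initial state for which the solution is unique and*

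$$
\|u_h^\alpha-u^0\|_1\ge\omega(h)
$$

*for every $c_\alpha>0$, all sufficiently small $h$ and all $\alpha\ge c_\alpha h$.*

*Proof* We apply Lemma 6.1 to two uncoupled systems $(\mathrm V_\theta)$ and $(\mathrm V_{\theta'})$, which will be responsible for alternating ranges of $h$. Let $\tilde\omega(h):=(\omega(h)+h)^{1/2}$, and let $r_1,r_2,\dots$ enumerate the rationals.

Put $I_{-1}=I_0=[1,2]$ and $\varepsilon_0=1$, and choose $\theta_1,\theta_2\in\Theta\setminus\{r_1,r_2\}$. For $k=1,2,\dots$ choose $\varepsilon_k\in(0,\varepsilon_{k-1}/2)$ so small that

$$
\tilde\omega(\varepsilon_k)\le d(\theta_{k+1}),\qquad I_k:=[\theta_k-\varepsilon_k,\theta_k+\varepsilon_k]\subset I_{k-2}\setminus\{r_1,\dots,r_k\}.
$$

Then choose $\theta_{k+2}\in\Theta\setminus\{r_1,\dots,r_{k+2}\}$ in the interior of $I_k$. The intervals with even index shrink to an irrational number $\theta$, and those with odd index shrink to an irrational number $\theta'$. By Lemma 6.4 the combined system has exactly one feasible control.

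Let $\varepsilon_{k+1}\le h\le\varepsilon_k$ with $k\ge1$. One of $\theta,\theta'$ is within $h$ of $\theta_{k+1}$, so

$$
\Delta(h)\ge d(\theta_{k+1})\ge\tilde\omega(\varepsilon_k)\ge\tilde\omega(h).
$$

By (20), $\|u_h^\alpha-u^0\|_1\ge c\,\tilde\omega(h)-h/c_\alpha$. This exceeds $\omega(h)$ for small $h$. □

*Remark 3* In these examples the method does converge as $\alpha\to0$ with $\alpha\ge c_\alpha h$. Lemma 4.2 and uniqueness give weak convergence in $L^2$, and (21) with $\tilde u=u^0$ makes it strong. The optimal controls are not bang–bang, because the components $s^0$ take interior values.

*Remark 4* With a mixed term, the lower bounds extend to all $\alpha\ge0$, including the direct Euler discretization. Append the states $\dot\eta=u$, $\eta(0)=0$, and add $\frac12|\eta(1)|^2-\int_0^1\eta^\top u\,dt$ to the cost. This term vanishes identically, so (AC) and uniqueness persist. Its discrete counterpart is $\frac h2\|u\|_2^2$, so $\alpha$ is replaced by $\alpha+h$.

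In this variant the states also converge arbitrarily slowly. For $v:=u_h^\alpha-u^0$ we have $\|v\|_*\le\|x_h^\alpha-x^0\|_\infty$. The variation of $u^0$ on $[0,1-\tau]$ is $\mathcal O(|\log\tau|)$, so $|\langle u^0,v\rangle|\le C(\tau+|\log\tau|\,\|v\|_*)$ for $\tau\le\frac12$. Hence (20) gives $\Delta(h)\le C(\|x_h^\alpha-x^0\|_\infty^{1/2}+h)$.

## 7 Examples

We first show that the bounds $1/(2\nu)$ and $1/(2n)$ in Theorems 5.1 and 5.2 cannot be increased.

*Example 7.1* Let $T=1$ and $U=[-1,1]$, and minimize $\frac12\|x_1-\frac12\|_2^2$ subject to

$$
\dot x_k=x_{k+1}\quad(k<n),\qquad\dot x_n=u-x_1,\qquad x(0)=(\tfrac12,0,\dots,0)^\top .
$$

Up to an additive constant this is a standard problem with $\nu=n$. Its solution is $u^0\equiv\frac12$ with a constant state. Let $\alpha=h$, so that $\ell=h^{1/(2n)}$.

Here (10), and therefore (18), holds with $s=\frac12$. Let $x$ and $\lambda$ be the exact state and adjoint state of the control $u_h^\alpha$. Then $\|x_1-\frac12\|_2\le C\|\mathcal I^n(u_h^\alpha-u^0)\|_2\le C\ell^{n+1/2}$. Since $(e^{\tau A}B)_1=\mathcal O(\tau^{n-1})$, equation (1) gives

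$$
|B^\top\lambda(t)|\le C(1-t)^{n-1/2}\ell^{n+1/2}.
$$

Both $\lambda$ and $\lambda_h^\alpha$ vanish at $t=1$, so $|\lambda^\alpha_{h,i}-\lambda(t_i)|\le Ch(1-t_i)$. By (14),

$$
|u^\alpha_{h,i}|\le C(\kappa^{n-1/2}+\kappa\ell)\qquad\text{if }1-t_i\le\kappa\ell .
$$

For a small fixed $\kappa$ and small $h$, we thus have $|u_h^\alpha|\le\frac14$ on a union of consecutive cells of length at least $\kappa\ell/2$. On this interval, either the first component of $x_h^\alpha$ deviates from $\frac12$ by at least $\frac18$, or the last component decreases by at least $\kappa\ell/16$. Consequently,

$$
\|u_h^\alpha-u^0\|_2^2\ge c\,h^{1/(2n)},\qquad\|x_h^\alpha-x^0\|_\infty\ge c\,h^{1/(2n)} .
$$

The second example shows that regularization can be necessary for convergence, and that the threshold $c_*$ cannot be lowered in general.

*Example 7.2* Let $T=1$, $U=[-1,1]$, $\dot x=u$, $x(0)=0$ and

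$$
f=-\tfrac12x(1)^2+\int_0^1\tfrac12x^2+xu\,dt=\tfrac12\|x\|_2^2 .
$$

Then (AL) holds with $\nu=1$, and we have $c_*=1$ and $u^0=0$. Summation by parts gives

$$
f_N^\alpha(u)=\tfrac h2\sum_{i<N}x_{h,i}^2+\tfrac{\alpha-h}2\|u\|_2^2 .
$$

Let $\alpha=c_\alpha h$ with $0\le c_\alpha<1$. Comparison with $u_i=(-1)^i$ yields $\|u_h^\alpha\|_2^2\ge1-h/(1-c_\alpha)$. So the discrete controls do not converge to $u^0$ in any $L^p$-norm.

## 8 Conclusions

Under Assumption (AL), which involves only the data, the discrete regularization with $\alpha=c_\alpha h$ and $c_\alpha>c_*$ has a Hölder rate whatever the structure of the optimal control. For standard problems with one control, uniqueness of the solution suffices, and the supremum of the exponents valid in (17) for all such problems is $1/(2n)$. With sufficiently many controls, convexity, constant data and uniqueness imply no rate at all.

We have not proved (17) at the endpoint $\vartheta=1/(2\nu)$, and we have not determined the best order in $L^1$ on singular arcs. We also do not know the smallest number of controls for which Hölder rates fail for standard problems with a unique solution. By Theorems 5.2 and 6.3 it lies between two and six.
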